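\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the optimal rates for Gaussian (poly)trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Gao, Tai, Aragam and Bhattacharyya determined the sample complexity of
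three tasks: fitting a tree to an arbitrary Gaussian, fitting a tree to a
tree-structured Gaussian, and recovering a faithful Gaussian polytree. We
reprove their upper and lower bounds, for the same algorithms, from one
concentration event and one family of hard instances. The fast rate for
Chow-Liu follows from Pythagoras' theorem and the cycle rule for spanning
trees. It needs no conditional mutual information tester, chain rule, or
edge-exchange bijection. All three lower bounds follow from a single Fano
argument. This argument gains a factor $\log d$ in two of them, where $d$ is
the dimension, and so makes every rate tight up to constants.
\end{abstract}

\section{Introduction}

Trees are the most basic graphical models whose structure has to be inferred
from data. Two classical procedures apply to them: the Chow-Liu algorithm
\cite{CL68}, which maximizes likelihood, and the PC algorithm \cite{SG91},
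which tests conditional independences. For a $d$-variate Gaussian
$P=\N(0,\Sigma)$, Wang, Gao, Tai, Aragam and Bhattacharyya \cite{WGTAB24}
showed that Chow-Liu and a variant of PC use an essentially optimal number of
samples in the following problems.
\begin{enumerate}
\item (Non-realizable setting) With no assumption on $P$, find a tree that
fits $P$ within $\eps$ of the best tree, in KL divergence.
\item (Realizable setting) Do the same when some tree fits $P$ exactly.
\item (Faithful setting) Recover the Markov equivalence class of a polytree
to which $P$ is faithful with strength $c$.
\end{enumerate}
Their main result consists of an upper and a lower bound for each problem
\cite[Theorems 3.1--3.4, 4.3 and 4.4]{WGTAB24}. Its proof develops a tester
for conditional mutual information, a separate analysis of sample partial
correlations, and three different hard constructions. We show that much less
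is needed.

\subsection{Our Contributions}

We prove all six bounds. The upper bounds are deterministic consequences of
one event: the sample and population inner products nearly agree on the span
of any three coordinates. The lower bounds are consequences of one lemma: if
every edge of a random tree has correlation $\rho$, then locating most of its
edges takes $\Omega(\rho^{-2}\log d)$ samples. The rates below are for success
probability $2/3$.

\paragraph{Non-realizable Setting}
The sample complexity is
\[
n=\Theta\Big(\frac{d^2\log d}{\eps^2}\Big).
\]
For the lower bound we add the same Gaussian noise variable to every
coordinate of the random tree model. This cannot help the learner, and it
raises the cost of a wrong edge from order $\rho^2$ to order $\rho$. The lower
bound in \cite{WGTAB24} is $\Omega(d^2/\eps^2)$.

\paragraph{Realizable Setting}
The sample complexity is
\[
n=\Theta\Big(\frac{d\log d}{\eps}\Big).
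\]
The main simplification is in the upper bound. We show that the true tree is
almost a maximum spanning tree for the auxiliary weights $2\wh I-I$, where $I$
and $\wh I$ are the population and sample mutual informations. Rearranging
this statement gives the theorem. The lower bound in \cite{WGTAB24} is
$\Omega(d/\eps)$.

\paragraph{Faithful Polytrees}
The sample complexity is
\[
n=\Theta\Big(\frac{\log d}{c^2}\Big),
\]
as in \cite{WGTAB24}. Neither direction requires any further probabilistic
argument.

\subsection{Other Related Work}

\paragraph{Learning Trees in KL Divergence}
The gap between the first two settings was found, for finite alphabets, by
Bhattacharyya, Gayen, Price and Vinodchandran \cite{BGPV21}; Daskalakis and
Pan \cite{DP21} concurrently analyzed the realizable binary case in Hellinger
distance. The proof in \cite{BGPV21} matches wrong edges bijectively with
missing edges, expands each loss into four conditional mutual informations,
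and applies a tester to each term. Both Gaussian proofs that we know of, in
\cite{WGTAB24} and in the independent work of Gayen, Kale and Sen
\cite{GKS24}, follow this plan, with testers built from regression. From
\cite{BGPV21} we keep the ideas of controlling differences of weights and of
moving one endpoint of an edge at a time. Our non-realizable upper bound is
the usual edge-by-edge argument, found in \cite{BGPV21,WGTAB24,GKS24}.

\paragraph{Lower Bounds and Structure Learning}
Fano's inequality over all spanning trees is used in \cite{WGTAB24} for exact
recovery, and a hidden common factor appears in their three-variable
non-realizable example. We combine these two ideas. Koehler \cite{Koe20}
obtained a lower bound of order $d\log d$ for learning tree Ising models in
total variation. Gao, Wang and Aragam \cite{GWA25} reduce polyforest learning
to conditional independence testing in general models, and their Gaussian
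three-node instance has the unit-variance normalization that we use. The
graph-theoretic part of our analysis of \texttt{PC-Tree} is that of
\cite{WGTAB24}.

\paragraph{Standard Techniques}
Comparing a population excess loss with twice its empirical version is a
familiar route to fast rates in least squares; see e.g.\ \cite{LRS15}. Our
event is a restricted isometry property \cite{CT05} relative to $\Sigma$, and
regression arguments free of condition numbers appear in \cite{KKMM20}. The
approximate-recovery form of Fano's inequality is surveyed in \cite{SC19}. We
prove the instances that we need.

\section{Preliminaries and Tools}

\paragraph{Preliminary Notions}
Logarithms are natural. Throughout, $d\ge2$, $\delta\in(0,1)$, and
$X\sim P=\N(0,\Sigma)$ with $\Sigma$ positive definite. From $n$ independent
samples we form $\wh\Sigma=\frac1n\sum_iX^{(i)}X^{(i)\top}$. For
$U=u^\top X$ and $V=v^\top X$ put
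\[
\ip UV=u^\top\Sigma v,\qquad \ip UV_n=u^\top\wh\Sigma v,
\]
with associated (semi)norms $\|\cdot\|$ and $\|\cdot\|_n$. These formulas
apply also when $u,v$ depend on the sample. Let $\Ev_t$ be the event that
\begin{equation}\label{eq:event}
|\ip UV_n-\ip UV|\le t\,\|U\|\,\|V\|
\quad\text{for all }S\subseteq[d]\text{ with }|S|\le3
\text{ and all }U,V\in\operatorname{span}(X_j:j\in S).
\end{equation}
In particular, on $\Ev_t$ such a $U$ satisfies
$(1-t)\|U\|^2\le\|U\|_n^2\le(1+t)\|U\|^2$.

We write $\rho_{jk}$ for a correlation and $\rho_{jk|\ell}$ for a partial
correlation, with $\rho_{jk|\emptyset}=\rho_{jk}$. The mutual information of
$X_j$ and $X_k$ is
\begin{equation}\label{eq:mi}
I_{jk}=-\frac12\log(1-\rho_{jk}^2)
=\frac12\log\frac{\|X_j\|^2}{\min_b\|X_j-bX_k\|^2}.
\end{equation}
A hat on any of these quantities means that $\wh\Sigma$ replaces $\Sigma$.

\paragraph{Graphical Definitions}
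A \emph{tree} is a spanning tree on $[d]$. We identify it with its edge set
and, when directions are needed, direct it away from node $1$. For weights $w$
on pairs, $w(T)=\sum_{e\in T}w_e$. A \emph{polytree} is a directed acyclic
graph (DAG) whose skeleton is a tree. A \emph{$v$-structure} is a triple
$j\to\ell\leftarrow k$ with $j,k$ nonadjacent. The Markov equivalence class of
a DAG $G$ is represented by its completed partially directed graph (CPDAG)
$\overline G$. Given the skeleton and the $v$-structures of $G$, Meek's
orientation rules return $\overline G$ \cite{Meek95}.

\paragraph{Gaussian Bayesian Networks}
We say that $P$ is \emph{Markov} to $G$, or \emph{$G$-structured}, if
$P(X)=\prod_kP(X_k\mid X_{\pa(k)})$. In that case $d$-separation in $G$
implies conditional independence \cite{KF09}. For a tree $T$, let $P_T$
minimize $\kl PQ$ over $T$-structured $Q$. The minimizer uses the conditionals
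of $P$, so $\kl P{P_T}=\sum_kH(X_k)-H(X)-I(T)$, where $H$ is differential
entropy \cite{CL68}. Hence the excess loss of a tree $\wh T$ is
\begin{equation}\label{eq:loss}
L_P(\wh T):=\kl P{P_{\wh T}}-\min_T\kl P{P_T}=\max_TI(T)-I(\wh T).
\end{equation}
If $P$ is tree-structured, then $L_P(\wh T)=\kl P{P_{\wh T}}$.

\paragraph{Tools}
We use Cayley's formula (there are $d^{d-2}$ trees), the data processing
inequality for KL divergence, and the tail bound \cite[Example 2.11]{Wai19}
\begin{equation}\label{eq:chi}
\Pr(|\chi_n^2/n-1|\ge x)\le2e^{-nx^2/8}\qquad(0<x<1).
\end{equation}
In all the theorems, $C$ is an absolute constant; $C=360\cdot49$ works.

\section{Learning Tree-structured Gaussians}\label{sec:dist}

\subsection{Distribution Learning Upper Bounds}

The Chow-Liu algorithm outputs a tree $\wh T$ that maximizes $\wh I(T)$, with
ties broken arbitrarily.

\begin{theorem}\label{thm:ubn}
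Let $0<\eps\le d$ and $n\ge C\frac{d^2}{\eps^2}\log\frac d\delta$. For every
Gaussian $P$, the Chow-Liu tree satisfies $L_P(\wh T)\le\eps$ with probability
at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:ubr}
Let $0<\eps\le d$ and $n\ge C\frac d\eps\log\frac d\delta$. For every
tree-structured Gaussian $P$, the Chow-Liu tree satisfies
$\kl P{P_{\wh T}}\le\eps$ with probability at least $1-\delta$.
\end{theorem}

The condition $\eps\le d$ is implicit in \cite{WGTAB24}, whose proofs take the
accuracy per edge to be small. Remark~\ref{rem:range} treats $\eps>d$.

\subsection{Distribution Learning Lower Bounds}

Estimators may be randomized and may know $\eps$.

\begin{theorem}\label{thm:lbn}
Let $d\ge3$, $0<\eps\le d/96$ and $n\le d^2\log d/(480\eps)^2$. For every
tree-valued estimator $\wh T$ there is a Gaussian $P$ with
$\Pr(L_P(\wh T)\le\eps)<2/3$.
\end{theorem}

\begin{theorem}\label{thm:lbr}
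Let $d\ge3$, $0<\eps\le d/96$ and $n\le d\log d/(2400\eps)$. For every
tree-valued estimator $\wh T$ there is a tree-structured Gaussian $P$ with
$\Pr(\kl P{P_{\wh T}}\le\eps)<2/3$.
\end{theorem}

These four theorems are proved in Appendix~\ref{app:dist}.

\section{Optimal Faithful Tree Learning}\label{sec:struct}

\subsection{Tree-Faithfulness}

Exact recovery requires a lower bound on the strength of the dependences.

\begin{definition}[\cite{WGTAB24}]\label{def:faith}
Let $0<c\le1$. A Gaussian $P$ that is Markov to a polytree $T$ is
\emph{$c$-strong tree-faithful} to $T$ if $|\rho_{jk|\ell}|\ge c$ in both of
the following cases:
\begin{enumerate}
\item $j,k$ are adjacent, and $\ell$ is $\emptyset$ or any third node;
\item $j\to\ell\leftarrow k$ is a $v$-structure.
\end{enumerate}
\end{definition}

The definition is printed in \cite{WGTAB24} without absolute values. Our
results hold under either reading, since the relevant correlations in our hard
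instances are positive.

\subsection{Structure Learning Upper Bounds}

The \texttt{PC-Tree} algorithm of \cite{WGTAB24}, together with its
orientation step, is as follows.
\begin{enumerate}
\item For each pair $j,k$, let $S(j,k)$ consist of those
$\ell\in([d]\setminus\{j,k\})\cup\{\emptyset\}$ with
$|\wh\rho_{jk|\ell}|<c/2$.
\item Join $j$ and $k$ exactly when $S(j,k)$ has no elements.
\item For nonadjacent $j,k$ with a common neighbour $\ell\notin S(j,k)$,
orient $j\to\ell\leftarrow k$. Then apply Meek's rules.
\end{enumerate}

\begin{theorem}\label{thm:ubs}
Let $P$ be $c$-strong tree-faithful to a polytree $T$, and let
$n\ge\frac C{c^2}\log\frac d\delta$. With probability at least $1-\delta$,
\texttt{PC-Tree} returns the skeleton of $T$ and the CPDAG $\overline T$.
\end{theorem}

\subsection{Structure Learning Lower Bounds}

\begin{theorem}\label{thm:lbs}
Let $d\ge3$ and $c^2\le1/5$. For every estimator of the CPDAG there are a
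directed tree $T$ and a Gaussian, $c$-strong tree-faithful to $T$, on which
the estimator errs with probability at least
\[
1-\frac{5nc^2}{2\log d}-\frac{\log2}{\log d}.
\]
\end{theorem}

If $n\le\frac{1-2\delta}8\cdot\frac{\log d}{c^2}$, the first two terms
together are at least $\frac{11}{16}+\frac58\delta\ge\delta$. This gives the
bound $\delta-\log2/\log d$ of \cite[Theorem 4.4]{WGTAB24}. Both theorems are
proved in Appendix~\ref{app:struct}.

\section{Comparison and Discussion}

The table lists what replaces each part of the original proof.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\linewidth}p{0.41\linewidth}p{0.29\linewidth}}
\hline
Step & In \cite{WGTAB24} & Here\\
\hline
Concentration & Separate bounds for covariances, regression coefficients,
residual variances and partial correlations & The event $\Ev_t$
(Lemma~\ref{lem:event})\\
Comparing two edges & Conditional mutual information tester and empirical chain
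rule & Expanding one square (Lemma~\ref{lem:three})\\
Comparing two trees & Edge-exchange bijection & The cycle rule\\
Lower bounds & Two three-variable constructions, a direct-sum reduction, and a
third ensemble & One ensemble (Lemma~\ref{lem:fano})\\
Faithfulness of the hard instances & Four cases of conditional covariance
calculations & The formula \eqref{eq:partial}\\
\hline
\end{tabular}
\end{center}
The proof in \cite{GKS24} also goes through a tester and an empirical chain
rule, and its lower bounds, which lack the factor $\log d$, use codes. Its
non-realizable upper bound is printed with the logarithm as an additive term;
Theorem~\ref{thm:lbn} shows that the logarithm has to be a factor.

Using one ensemble also explains how the three rates are related. With $n$
samples, a constant fraction of the edges cannot be located once $\rho$ is a
small multiple of $\sqrt{(\log d)/n}$. The three settings put different prices
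on this failure, and their rates result from substituting $\rho\asymp\eps/d$,
$\rho^2\asymp\eps/d$ and $\rho\asymp c$. We have not revisited the side
results of \cite{WGTAB24}, such as learning a polytree distribution with a
known skeleton.

\appendix

\section{Proofs of Section~\ref{sec:dist}}\label{app:dist}

\subsection{Preliminaries}

From now on $0<t\le1/7$.

\begin{lemma}\label{lem:event}
If $n\ge360\,t^{-2}\log(d/\delta)$, then $\Pr(\Ev_t)\ge1-\delta$.
\end{lemma}

\begin{proof}
Fix $\min(3,d)$ coordinates and a basis $(G_a)$ of their span that is
orthonormal for $\ip\cdot\cdot$. Put $B(U,V)=\ip UV_n-\ip UV$. The variables
$G_a$ and $G_{ab}^\pm=(G_a\pm G_b)/\sqrt2$, for $a<b$, are standard normal,
and there are at most nine of them. By \eqref{eq:chi}, outside an event of
probability $18e^{-nt^2/72}$ each such variable $G$ has $|B(G,G)|\le t/3$.
Since
\[
2B(G_a,G_b)=B(G_{ab}^+,G_{ab}^+)-B(G_{ab}^-,G_{ab}^-),
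\]
every entry of the matrix of $B$ is then at most $t/3$ in absolute value. Its
operator norm is therefore at most $t$, which is \eqref{eq:event} for this
span. There are at most $d^3/6$ choices of coordinates, so $\Ev_t$ fails with
probability at most $3d^3(\delta/d)^5\le\delta$.
\end{proof}

\subsection{Distribution Learning Upper Bounds}

\subsubsection{Non-realizable Case}

\begin{proof}[Proof of Theorem~\ref{thm:ubn}]
Take $t=\eps/(7d)$. By Lemma~\ref{lem:event} we may assume $\Ev_t$. Passing
from $\|\cdot\|$ to $\|\cdot\|_n$ multiplies the numerator and the denominator
in \eqref{eq:mi} by factors in $[1-t,1+t]$. Hence
$|\wh I_{jk}-I_{jk}|\le\frac12\log\frac{1+t}{1-t}\le2t$. For every tree $T$,
\[
I(T)-I(\wh T)\le\wh I(T)-\wh I(\wh T)+4dt\le4dt\le\eps.\qedhere
\]
\end{proof}

\subsubsection{Realizable Case}

Define the symmetric weights
\[
w_{jk}=2\wh I_{jk}-I_{jk}.
\]
They may differ from $I_{jk}$ by order $t$, but they obey the data processing
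inequality up to order $t^2$.

\begin{lemma}\label{lem:three}
On $\Ev_t$, if $i,j,k$ are distinct and $X_i\indep X_k\mid X_j$, then
$w_{ik}\le w_{ij}+7t^2$.
\end{lemma}

\begin{proof}
Let $\eta=X_i-\beta X_j$ be the least squares residual of $X_i$ on $X_j$ for
$\|\cdot\|$. By conditional independence, $\eta$ is orthogonal to $X_k$ as
well as to $X_j$. Let $X_i-\wh bX_k$ be the least squares residual of $X_i$ on
$X_k$ for $\|\cdot\|_n$. It equals $\eta+W$, where $W=\beta X_j-\wh bX_k$
satisfies $\ip\eta W=0$. Put $s=\|W\|/\|\eta\|$. By \eqref{eq:mi} and
Pythagoras' theorem,
\begin{align}
2(I_{ij}-I_{ik})&=\log\frac{\min_b\|X_i-bX_k\|^2}{\|\eta\|^2}
\le\log\frac{\|\eta+W\|^2}{\|\eta\|^2}=\log(1+s^2),\label{eq:pop}\\
2(\wh I_{ij}-\wh I_{ik})&=\log\frac{\|\eta+W\|_n^2}{\min_b\|X_i-bX_j\|_n^2}
\ge\log\frac{\|\eta+W\|_n^2}{\|\eta\|_n^2}.\label{eq:emp}
\end{align}
Expand the last square and apply \eqref{eq:event} in
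$\operatorname{span}(X_i,X_j,X_k)$:
\[
\frac{\|\eta+W\|_n^2}{\|\eta\|_n^2}
\ge1-\frac{2ts}{1-t}+\frac{1-t}{1+t}\,s^2
\ge1-\frac73ts+\frac34s^2
\ge1+\frac{s^2}2-6t^2
\ge(1-6t^2)\Big(1+\frac{s^2}2\Big).
\]
The second inequality uses $t\le1/7$ and the third uses
$(s/2-7t/3)^2\ge0$. Moreover $1+s^2/2\ge\sqrt{1+s^2}$, and
$1-6t^2\ge(1+7t^2)^{-1}\ge e^{-7t^2}$ because $t^2\le1/42$. So \eqref{eq:emp}
and \eqref{eq:pop} give
\[
2(\wh I_{ij}-\wh I_{ik})\ge\tfrac12\log(1+s^2)-7t^2\ge I_{ij}-I_{ik}-7t^2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubr}]
Let $P$ be $T^*$-structured and take $t^2=\eps/(49d)$. By
Lemma~\ref{lem:event} we may assume $\Ev_t$. Let $\{a,b\}\notin T^*$, and let
$\{j,k\}$ be any edge on the path from $a$ to $b$ in $T^*$, with $j$ nearer to
$a$. An interior node of a path in $T^*$ separates its endpoints, so
Lemma~\ref{lem:three} gives
\begin{equation}\label{eq:cycle}
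w_{ab}\le w_{ak}+7t^2\le w_{jk}+14t^2.
\end{equation}
(The first step is trivial if $k=b$, and the second if $j=a$.)

Obtain $w'$ from $w$ by adding $15t^2$ to each edge of $T^*$. By
\eqref{eq:cycle}, every pair outside $T^*$ is, for $w'$, strictly the lightest
edge of the cycle that it closes with $T^*$. The cycle rule says that such an
edge lies in no maximum spanning tree: after deleting it, a heavier edge of
the cycle would reconnect the two components. Thus $T^*$ maximizes $w'$, and
\[
w(\wh T)\le w'(\wh T)\le w'(T^*)\le w(T^*)+15dt^2.
\]
Substitute $w=2\wh I-I$ and recall that $\wh T$ maximizes $\wh I$:
\[
\kl P{P_{\wh T}}=I(T^*)-I(\wh T)
\le2\big(\wh I(T^*)-\wh I(\wh T)\big)+15dt^2\le15dt^2\le\eps.\qedhere
\]
\end{proof}

\begin{remark}[The range $\eps>d$]\label{rem:range}
This remark is not used elsewhere. Assume $n\ge2$, since otherwise every
$\wh I_{jk}$ is infinite. Then the rate of Theorem~\ref{thm:ubr} persists for
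$u=\eps/d>1$. Indeed, \eqref{eq:mi} gives
$2(\wh I_{jk}-I_{jk})=\log(A/A')$ with $A\sim\chi_n^2$ and
$A'\sim\chi_{n-1}^2$, and Chernoff's bound gives
$\Pr(|\log(\chi_m^2/m)|>u/8)\le2e^{-\Omega(mu)}$. So if $n$ is at least a
large multiple of $u^{-1}\log(d/\delta)$, then with probability $1-\delta$ all
pairs have $2|\wh I_{jk}-I_{jk}|\le u/4+\log2\le u$. It follows that
$L_P(\wh T)\le\eps$, for any Gaussian $P$.

The rate of Theorem~\ref{thm:ubn} is false for unrestricted $\eps$. Take
$d=3$, $n=2$, independent standard normals $X_1,X_3,\xi$, and
$X_2=X_1+e^{-\eps}\xi$. The three sample vectors span lines in
$\mathbb R^2$. With probability $\Omega(e^{-\eps})$ the third line lies in the
acute angle between the other two. Chow-Liu then omits $\{1,2\}$ and loses
$I_{12}>\eps$, whereas that rate would give failure probability
$e^{-\Omega(\eps^2)}$ as $\eps\to\infty$.
\end{remark}

\subsection{Distribution Learning Lower Bounds}

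Fix $0<\rho\le1/2$. For a tree $T$, let $Q^T$ be the law of
\[
X_1=\xi_1,\qquad X_k=\rho X_{\pa(k)}+\sqrt{1-\rho^2}\,\xi_k\quad(k\ne1),
\]
where the $\xi_k$ are independent standard normals. Its covariance matrix has
entries $\rho^{\dist_T(j,k)}$, trace $d$ and determinant $(1-\rho^2)^{d-1}$.
Therefore
\begin{equation}\label{eq:kl}
\kl{Q^T}{\N(0,\mathrm{Id})}=-\frac{d-1}2\log(1-\rho^2)\le\frac23d\rho^2.
\end{equation}

\begin{lemma}\label{lem:fano}
Let $d\ge3$. For every randomized tree-valued estimator $\wh T$ there is a
tree $T$ such that, given $n$ samples from $Q^T$,
\[
\Pr\big(|\wh T\setminus T|\le d/8\big)\le\frac{2n\rho^2+\log2}{\log d}.
\]
In particular, this probability is below $2/3$ if $n\rho^2\le(\log d)/100$.
\end{lemma}

\begin{proof}
Draw $T$ uniformly and put $r=\lfloor d/8\rfloor$. Let $q$ be the probability
that $|\wh T\setminus T|\le r$ when the samples come from $Q^T$. Let $p$ be
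the same probability when they come from $\N(0,\mathrm{Id})$, independently
of $T$.

A tree $T$ with $|\wh T\setminus T|\le r$ arises from $\wh T$ by deleting $r$
edges and then inserting $r$ edges, so there are at most $d^{3r}$ such trees.
By Cayley's formula, $p\le d^{3r-(d-2)}\le d^{-d/3}$. For the last inequality,
use $r=0$ if $3\le d\le7$ and $5d/8-2\ge d/3$ if $d\ge8$.

By \eqref{eq:kl}, the KL divergence between the two joint laws of the tree and
the samples is at most $\frac23nd\rho^2$. Data processing gives
\[
\frac23nd\rho^2\ge q\log\frac qp+(1-q)\log\frac{1-q}{1-p}
\ge q\log\frac1p-\log2\ge\frac{qd\log d}3-\log2.
\]
Since $d\ge3$, this yields $q\le(2n\rho^2+\log2)/\log d$, and for some $T$ the
probability is at most the average $q$. Finally,
$\frac1{50}+\frac{\log2}{\log3}<\frac23$.
\end{proof}

Suppose that under $P$ all edges of $T$ have the same mutual information, and
that it exceeds that of every other pair by at least $g$. Then
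$L_P(\wh T)\ge g\,|\wh T\setminus T|$ by \eqref{eq:loss}. Consequently,
\begin{equation}\label{eq:gap}
\text{if }g\ge8\eps/d,\text{ then }L_P(\wh T)\le\eps
\text{ implies }|\wh T\setminus T|\le d/8.
\end{equation}
It remains to compute $g$ in the two settings. Write
$\phi(x)=-\frac12\log(1-x^2)$.

\subsubsection{Non-realizable Case}

\begin{proof}[Proof of Theorem~\ref{thm:lbn}]
Take $\rho=48\eps/d\le1/2$, so that $n\rho^2\le(\log d)/100$. Let $P$ be the
law of $(X_1+Z,\dots,X_d+Z)$, where $X\sim Q^T$ and $Z$ is an independent
standard normal. Its correlations are $(1+\rho^{\dist_T(j,k)})/2$. Since
$\phi'\ge2/3$ on $[1/2,1)$, we may take
\[
g=\phi\Big(\frac{1+\rho}2\Big)-\phi\Big(\frac{1+\rho^2}2\Big)
\ge\frac{\rho-\rho^2}3\ge\frac\rho6=\frac{8\eps}d.
\]
Adding a fresh $Z$ to each sample from $Q^T$ and then running $\wh T$ is a
randomized estimator. Apply Lemma~\ref{lem:fano} to it and use \eqref{eq:gap}.
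\end{proof}

\subsubsection{Realizable Case}

\begin{proof}[Proof of Theorem~\ref{thm:lbr}]
Take $\rho^2=24\eps/d\le1/4$, so that $n\rho^2\le(\log d)/100$, and let
$P=Q^T$. Now
\[
g=\phi(\rho)-\phi(\rho^2)=\frac12\log(1+\rho^2)\ge\frac{\rho^2}3=\frac{8\eps}d.
\]
Apply Lemma~\ref{lem:fano} and \eqref{eq:gap}.
\end{proof}

\section{Proofs of Section~\ref{sec:struct}}\label{app:struct}

\subsection{Proof of Theorem~\ref{thm:ubs}}

\begin{proof}
Take $t=c/7$. By Lemma~\ref{lem:event} we may assume $\Ev_t$. Fix $j,k,\ell$
and set $X_\emptyset=0$. The covariance matrix of $(X_j,X_k)$ given $X_\ell$
is the matrix of the quadratic form
\[
F(a,b)=\min_s\|aX_j+bX_k-sX_\ell\|^2.
\]
Its sample version $\wh F$ is defined in the same way with $\|\cdot\|_n$, so
$|\wh F-F|\le tF$. Rescale $X_j$ and $X_k$ so that $F(1,0)=F(0,1)=1$. The
diagonal entries of $\wh F$ then lie in $[1-t,1+t]$, as does their geometric
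mean $D$. By polarization, its off-diagonal entry $D\wh\rho_{jk|\ell}$ differs
from $\rho_{jk|\ell}$ by at most $\frac t4(F(1,1)+F(1,-1))=t$. Hence
\[
|\wh\rho_{jk|\ell}-\rho_{jk|\ell}|\le\frac{t+|1-D|}D\le\frac{2t}{1-t}\le\frac c3.
\]
Thus $\ell\in S(j,k)$ whenever $\rho_{jk|\ell}=0$, and $\ell\notin S(j,k)$
whenever $|\rho_{jk|\ell}|\ge c$.

If $j,k$ are adjacent, then $S(j,k)$ has no elements, by
Definition~\ref{def:faith}. Otherwise consider the unique path between them.
If it contains a collider, they are $d$-separated by the empty set and
$\emptyset\in S(j,k)$. If it does not, each of its interior nodes
$d$-separates them and lies in $S(j,k)$. So the skeleton is correct. For a
path $j-\ell-k$, we have just seen that $\ell\in S(j,k)$ when $\ell$ is not a
collider, and Definition~\ref{def:faith} gives $\ell\notin S(j,k)$ when it is.
So the $v$-structures are correct, and Meek's rules return $\overline T$.
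\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbs}}

\begin{proof}
Take $\rho^2=c^2/(1-c^2)\le\frac54c^2\le\frac14$. We check that $Q^T$ is
$c$-strong tree-faithful to $T$. There are no $v$-structures, and each edge
$\{j,k\}$ has $\rho_{jk}=\rho\ge c$. Given a third node $\ell$, name the
endpoints so that $j$ is nearer to $\ell$. Then $\rho_{j\ell}=a$ and
$\rho_{k\ell}=a\rho$ for some $0<a\le\rho$, and
\begin{equation}\label{eq:partial}
\rho_{jk|\ell}=\frac{\rho-a^2\rho}{\sqrt{(1-a^2)(1-a^2\rho^2)}}
=\rho\sqrt{\frac{1-a^2}{1-a^2\rho^2}}\ge\frac\rho{\sqrt{1+\rho^2}}=c,
\end{equation}
because $(1-a^2)/(1-a^2\rho^2)$ decreases in $a$.

Given an estimator of the CPDAG, let $\wh T$ be the skeleton of its output, or
any fixed tree if that skeleton is not a tree. A correct output has $\wh T=T$.
By Lemma~\ref{lem:fano}, for some $T$ this has probability at most
$(\frac52nc^2+\log2)/\log d$.
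\end{proof}

\end{document}
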